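# Validating Variational Inference Is Harder than Performing It

Claude

*Autonomous unpublished manuscript*

## Abstract

A validated inference method returns an approximate posterior together with an error bound that is correct for whatever data it was given. We ask whether an informative bound can be computed efficiently whenever the approximation is in fact accurate. We study Bayesian linear regression with $d$ Gaussian covariates, $N$ observations, and a smooth error density that need not be log-concave. Gaussian variational inference is asymptotically exact once $N\gg d^{3/2}$. Validation has a different threshold, $d^{\kappa}$, where the integer $\kappa$ is determined by a one-dimensional moment problem. Above this threshold, a deterministic polynomial-time workflow certifies means and standard deviations to a vanishing fraction of a posterior standard deviation. Below it, under a strictness condition, any informative bound would solve a detection problem that we prove is hard for low-degree tests. Student-$t$ errors have $\kappa=2$: under the planted sparse vector conjecture, the best certifiable error falls from order at least $\sqrt d$ to order at most $d/N$ as $N$ crosses $d^2$. The exponent can be arbitrarily large. Under a worst-case lattice assumption, there is a model for which no polynomial sample size suffices.

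## 1 Introduction

Theorems about the accuracy of variational inference usually assume that the data came from a well-behaved distribution. A practitioner has one dataset and cannot be sure of that. Huggins et al. (2020) therefore proposed *validated* variational inference, in which each approximation comes with rigorous, automatic and efficiently computable bounds on the error of its means and uncertainties. Their inequalities hold for every dataset and do not require log-concavity. One of their two case studies is regression with Student-$t$ errors.

To evaluate those inequalities, one must bound an integral of the posterior from above. A Monte Carlo estimate of that integral can miss a distant mode. This leaves a basic question: is the difficulty specific to one estimator, or can an approximation be accurate while no efficient method can certify it?

We study this question for robust regression and make three contributions.

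First, we associate to each error density an integer $\kappa$, its *validation exponent*. We give a deterministic workflow whose bound is valid for every dataset and is $o(N^{-1/2})$ on typical data once $N\gg d^\kappa\log d$ (Theorem 4.1). The workflow proves from the data that the posterior has no competing mode.

Second, we give a lower bound with the same exponent, under a strictness condition on the moment problem (Theorem 3.4). With fewer observations, one can move essentially all the posterior mass in a way that low-degree tests cannot see. The sample size needed for inference is unaffected by $\kappa$ (Theorem 3.1), so the gap between the two tasks can be an arbitrarily large power of $d$.

Third, we give two reductions that apply to all polynomial-time methods. One starts from the planted sparse vector problem and covers the Student-$t$ model. The other starts from worst-case lattice problems. For Student-$t$ errors the results are as follows, for any fixed $\eta>0$.

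| Sample size | Error of a Gaussian approximation | Error certifiable in polynomial time |
|---|---|---|
| $d\log d\ll N\le d^{2-\eta}$ | $O((d/N)^{3/2})$ | not $o(\sqrt d)$, under Conjecture 5.2 |
| $N\gg d^2\log d$ | $O((d/N)^{3/2})$ | $O(d/N)$ |

Here $\sqrt d$ is the radius of the prior. Statements about all polynomial-time methods need a complexity assumption, since posterior moments can be computed by quadrature in polynomial space. All proofs are in Appendix A.

## 2 Preliminaries

**Robust regression.** The data are $(x_i,y_i)\in\mathbb R^d\times\mathbb R$ for $i\le N$. The model is $y_i=\langle x_i,\theta\rangle+\varepsilon_i$, with independent errors of density $f\propto e^{-\rho}$. The prior is $\pi_0=\mathcal N(0,\tau^2I)$ with $\tau$ fixed. The posterior is $\pi\propto e^{-V}$, where
$$V(\theta)=\sum_{i=1}^N\rho(y_i-\langle x_i,\theta\rangle)+\frac{|\theta|^2}{2\tau^2}.$$

We assume throughout that $f$ is *regular*: $\mathbb E\varepsilon=0$, $\mathbb E\varepsilon^6<\infty$, and $\rho\in C^4$ has its second, third and fourth derivatives bounded by some $K\ge1$. We normalize $\inf\rho=0$ and write $\mathcal I=\mathbb E\rho''(\varepsilon)>0$ for the Fisher information. Student-$t$ densities with $\nu>6$ degrees of freedom are regular.

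**Validated methods.** Let $m_\pi$ and $\Sigma_\pi$ be the posterior mean and covariance. We measure the error of an approximation $\hat\pi$ by
$$\operatorname{err}(\hat\pi,\pi)=\max\Big\{|m_{\hat\pi}-m_\pi|,\ \sup_{|v|=1}\big|(v^\top\Sigma_{\hat\pi}v)^{1/2}-(v^\top\Sigma_\pi v)^{1/2}\big|\Big\}.$$
Huggins et al. (2020) show that this is at most the Wasserstein distance $\mathcal W_2(\hat\pi,\pi)$.

**Definition 2.1.** A *validated method* is a possibly randomized algorithm that maps a dataset to $m_{\hat\pi}$, $\Sigma_{\hat\pi}$ and a number $B\in[0,\infty]$. For every dataset, it must satisfy $\operatorname{err}(\hat\pi,\pi)\le B$ with probability at least $0.9$ over its own randomness.

The method may use any approximating family and any diagnostic, including Markov chain Monte Carlo. We count real arithmetic operations and evaluations of fixed one-dimensional functions.

**Typical data.** The answer $B=\infty$ is always valid, so we judge a method by the size of $B$ on data from the model. Let $\mathbb P$ be the law under which $\theta^*\sim\pi_0$, $x_i\sim\mathcal N(0,I)$ and $\varepsilon_i\sim f$ are independent, and $y_i=\langle x_i,\theta^*\rangle+\varepsilon_i$. Limits are taken as $d\to\infty$ with $N=N(d)$. The density $f$ is fixed unless we say otherwise.

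**Tests.** A test *distinguishes* two sequences of laws if its acceptance probabilities eventually differ by at least $1/2$. A statistic has *degree $D$* if it is a sum of arbitrary square-integrable functions, each depending on $\theta^*$ and on at most $D$ observations. This includes all polynomials of degree $D$. Failure of such statistics for $D$ a power of $d$ is standard evidence of computational hardness, though not a proof of it (Brennan et al., 2021).

### 2.1 Previous work on validating variational approximations

**Diagnostics and error bounds.** Importance-weight diagnostics (Yao et al., 2018) can miss mass that the proposal does not visit (Chatterjee and Diaconis, 2018). Coupling bounds rely on convergence of the coupled chains (Biswas and Mackey, 2024). Bounds for Gaussian approximations assume log-concavity (Dehaene, 2019) or a condition on the log posterior away from its mode (Katsevich and Rigollet, 2024; Kasprzak et al., 2022). Our results concern the cost of checking such a condition. When $\rho$ is convex, polynomial-time sampling validates approximations at every sample size (Lovász and Vempala, 2007). Bhatnagar et al. (2011) prove worst-case hardness of diagnosing Markov chain convergence. Our lower bounds apply on typical data from a standard model.

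**Certification problems.** The closest earlier result is that of Chen and d'Orsi (2022). They show that the well-spread property of a Gaussian design can be certified with about $d^2$ rows, and give a low-degree lower bound with fewer. That property involves only the design. Our threshold concerns the posterior and depends on the likelihood.

We borrow three techniques. Certification by moment matching comes from testable learning (Rubinfeld and Vasilyan, 2023; Gollakota et al., 2023). Moment-matched hidden directions come from Diakonikolas et al. (2017), and Damian et al. (2024) study a version conditional on labels. Proving hardness of certification by undetectable planting follows Bandeira et al. (2020).

## 3 Accuracy without validation

**Inference.** Split the observations into two halves. In each half, replace every term of $V$ by its second-order Taylor polynomial at the least squares estimate from the other half. Together with the prior, this defines a Gaussian $q$ whenever the resulting quadratic is positive definite.

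**Theorem 3.1.** *If $N/(K^2d)\to\infty$, then under $\mathbb P$,*
$$\mathrm{KL}(\pi\|q)=O_P(K^2d^3/N^2),\qquad \mathcal W_2(q,\pi)=O_P\big(K(d/N)^{3/2}\big).$$
*Here $f$ may depend on $d$, provided $\mathbb E\varepsilon^6$ stays bounded. If $f$ is fixed and $N/d^{3/2}\to\infty$, then also $\mathrm{KL}(q\|\pi)\to0$ in probability.*

Thus for $N\gg d^{3/2}$, the error of $q$ is negligible compared with the posterior standard deviations, which have order $N^{-1/2}$. The Gaussian that maximizes the evidence lower bound also has vanishing KL divergence to $\pi$.

**The validation exponent.** Moving $\theta$ a distance $s$ in a direction $w$ changes the $i$th residual by $s\langle w,x_i\rangle$. An efficient algorithm can verify the low-order moments of these projections for all $w$ at once. We ask whether those moments alone force the fit to get worse.

Let $\mathcal A_j$ be the set of finitely supported laws on $\mathbb R$ whose first $2j$ moments equal those of $Z\sim\mathcal N(0,1)$. Define
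$$g_j(r,s)=\inf_{A\in\mathcal A_j}\mathbb E\rho(r-sA),\qquad \Gamma_j(s)=\mathbb E\,g_j(\varepsilon,s)-\mathbb E\rho(\varepsilon).$$

**Definition 3.2.** The *validation exponent* $\kappa$ is the least $j\ge2$ such that $\Gamma_j(s)>0$ for all $s>0$.

**Proposition 3.3.** *(A) Every regular $f$ has $\kappa<\infty$. (B) If $\rho(r)=o(r^2)$ as $|r|\to\infty$ and $\rho$ is not convex, then $\Gamma_1(s)<0$ for some $s$.*

**Hidden modes.** A negative value of $\Gamma_j$ lets us move the posterior without disturbing low-order moments.

**Theorem 3.4.** *Suppose $\Gamma_j(s)<0$ for some $j\ge1$ and $s>0$, and let $N/(d\log d)\to\infty$. There are a constant $a>0$ and a joint law $\mathbb Q$ of $\theta^*$, a unit vector $w$ and the data with the following properties. Given $(\theta^*,w)$, the observations are i.i.d., and $y_i-\langle x_i,\theta^*\rangle$ has density $f$. Moreover:*

*(A) $\pi\{|\langle w,\theta-\theta^*\rangle|\le a\}\to0$ in $\mathbb Q$-probability. Consequently, one run of any validated method with $B=o_P(1)$ under $\mathbb P$ gives a test, based on $\theta^*$ and the data, that distinguishes $\mathbb P$ from $\mathbb Q$.*

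*(B) If $ND^j=o(d^{j+1})$, then uniformly over statistics $T$ of degree $D$,*
$$|\mathbb E_{\mathbb Q}T-\mathbb E_{\mathbb P}T|\le o(1)\operatorname{Var}_{\mathbb P}(T)^{1/2}.$$

Taking $j=\kappa-1$ gives low-degree hardness for $N\le d^{\kappa-\eta}$. When $\kappa\ge3$, the function $\Gamma_{\kappa-1}$ is nonpositive somewhere by definition. The hypothesis then fails only in the case of a tie, where its minimum is exactly zero. When $\kappa=2$, Proposition 3.3(B) supplies the hypothesis for every non-log-concave density with $\rho(r)=o(r^2)$. For such tails, any departure from log-concavity creates a barrier at $d^2$ or higher.

## 4 A complete workflow above the threshold

Let $\Psi(x)$ list the orthonormal Hermite polynomials on $\mathbb R^d$ of degree at most $\kappa$. The workflow uses constants $C_0,C_1,\eta_0$ and disjoint bounded intervals $J_1,\dots,J_b$. These depend only on $f$ and $\tau$, and are chosen in Appendix A.5. Put $J_0=\mathbb R$ and $p_l=\int_{J_l}f$.

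**Algorithm 1: Validated workflow for robust regression**

1. Compute the least squares estimate $\tilde\theta$ and its residuals $r_i$.
2. Check that $N\ge d^2$ and
$$|\tilde\theta|^2\le C_0d,\quad |\nabla V(\tilde\theta)|^2\le C_0Nd,\quad \nabla^2V(\tilde\theta)\succeq\tfrac{\mathcal IN}{2}I,\quad \tfrac1N\textstyle\sum_i\rho(r_i)\le\mathbb E\rho(\varepsilon)+\eta_0 .$$
3. For $l=0,\dots,b$, check that
$$\Big\|\frac1N\sum_{i:\,r_i\in J_l}\Psi(x_i)\Psi(x_i)^\top-p_lI\Big\|\le\eta_0 .$$
4. If any step fails, return $B=\infty$. Otherwise return $B=C_1d/N$ and the Gaussian $\tilde q$ whose potential is the second-order Taylor polynomial of $V$ at $\tilde\theta$.

**Theorem 4.1.** *Algorithm 1 is deterministic and runs in time polynomial in $N$ and $d^\kappa$. For every dataset on which it returns a finite bound, $\mathcal W_2(\tilde q,\pi)\le C_1d/N$. If $N/(d^\kappa\log d)\to\infty$, it returns that bound with $\mathbb P$-probability tending to one.*

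Step 2 examines the posterior at one point. Step 3 excludes competing modes everywhere else, by verifying that the covariates have nearly Gaussian moments within each group of similar residuals.

In this regime $d/N=o(N^{-1/2})$. Any other approximation, including a mean-field one, can then be validated by comparison with $\tilde q$. By the triangle inequality, this determines its mean and standard deviation errors to within $o(N^{-1/2})$.

## 5 Two case studies

### 5.1 Case study #1: Student-$t$ regression

Let $\rho(r)=\frac{\nu+1}2\log(1+r^2/\nu)$ with $\nu>6$. Huggins et al. (2020) use $\nu=40$.

**Proposition 5.1.** *For all $s>0$, $\Gamma_2(s)\ge\frac{\nu-4}{10}\log(1+5s^2/\nu)$. Hence $\kappa=2$.*

So Theorems 3.4 and 4.1 meet at $N=d^2$, up to a logarithm. For this model we can strengthen the lower bound by a reduction.

In the *planted sparse vector problem* we observe $z_1,\dots,z_N\in\mathbb R^{d+1}$. Under the null they are independent standard Gaussians. Under the alternative,
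$$z_i=A_iw+(I-ww^\top)Z_i,$$
where $w$ is a uniform unit vector, the $Z_i$ are standard Gaussians, the $A_i$ are i.i.d., and all are independent. We call the law of $A$ *sparse* if $\mathbb EA^2=1$ and $\Pr(|A|>1/d)=o(1/\log d)$.

**Conjecture 5.2.** For every $\eta>0$ there is a sequence of sparse laws for which no polynomial-time test distinguishes the two cases when $N\le d^{2-\eta}$.

This is a weak form of the usual conjecture. The standard candidate is $(1-\delta)\delta_0+\delta\,\mathcal N(0,1/\delta)$, here with $\delta=\log^{-2}d$. See Mao and Wein (2021) and Chen and d'Orsi (2022) for algorithms and for low-degree lower bounds for closely related laws. Exactly discrete laws should be avoided because of lattice attacks (Zadik et al., 2022).

**Theorem 5.3.** *Suppose $|\rho'(r)|\le C/(1+|r|)$, as holds for Student-$t$ errors, and let $N/(d\log d)\to\infty$. A polynomial-time validated method with $B=o_P(\sqrt d)$ under $\mathbb P$ solves the planted sparse vector problem with $N$ samples, for every sparse law. Under Conjecture 5.2, no such method exists for $N\le d^{2-\eta}$.*

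The inequalities of Huggins et al. (2020) remain correct in this range. Under the conjecture, however, no polynomial-time evaluation of them can be both valid for all datasets and informative on typical ones. This holds even for $d^{3/2}\ll N\le d^{2-\eta}$, where Gaussian variational inference is asymptotically exact.

### 5.2 Case study #2: rippled Gaussian errors

Consider
$$\rho_{\lambda,\omega}(r)=r^2/2+\lambda\omega^{-2}(1-\cos\omega r).$$
For fixed $\lambda$, the ratio of this error density to the Gaussian density tends uniformly to one as $\omega\to\infty$.

**Proposition 5.4.** *For infinitely many integers $j$ there is a $\lambda$ such that, for all large $\omega$, we have $\kappa=j$ and $\Gamma_{j-1}(s)<0$ for some $s$.*

Our upper and lower bounds therefore match at arbitrarily large exponents, for densities arbitrarily close to Gaussian. If the ripple may depend on $d$, a worst-case assumption rules out every polynomial sample size.

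**Theorem 5.5.** *Assume that no polynomial-time quantum algorithm approximates the lattice problem GapSVP within polynomial factors. Take $\omega=C_2\sqrt d$ and $\lambda=\omega^2$, where $C_2$ is a sufficiently large absolute constant. Let $N=d^k$ for any fixed integer $k\ge6$. Then $\mathcal W_2(q,\pi)=O_P(d^{7/2}N^{-3/2})$, but no polynomial-time validated method has $B=o_P(1/d)$ under $\mathbb P$.*

## 6 Conclusion

Rigorous polynomial-time validation is possible for non-log-concave regression posteriors. Our lower bounds indicate that it can require far more data than accurate inference does, with the amount governed by a scalar moment problem.

We do not determine the threshold when $\Gamma_{\kappa-1}\ge0$ everywhere. This case covers ties and some light-tailed densities. For general $\kappa$, our matching lower bound is proved only against low-degree tests. It also remains open whether the Student-$t$ threshold follows from a worst-case assumption.

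## A Proofs

Constants $c,C>0$ may change from line to line and do not depend on $d$ or $N$. We write $X$ for the design matrix and $\varepsilon_i=y_i-\langle x_i,\theta^*\rangle$. "With high probability" means with probability tending to one.

### A.1 Auxiliary results

On the unit interval on the downhill side of any $r$, we have $\rho\le\rho(r)+K/2$. Integrability of $f$ therefore forces $\rho(r)\to\infty$ as $|r|\to\infty$. Also $(\rho')^2\le2K\rho$. Integration by parts and Cauchy–Schwarz then give $\mathcal I=\mathbb E\rho'(\varepsilon)^2\ge1/\mathbb E\varepsilon^2$.

For fixed $f$ we have $|\rho'(r)|\le C(1+|r|)$. Since $\mathbb EA^2=1$ on $\mathcal A_j$, the function $g_j$ is locally Lipschitz and satisfies $0\le g_j(r,s)\le C(1+r^2+s^2)$. Hence $\Gamma_j$ is continuous.

If $q\propto e^{-V_q}$ is Gaussian with precision at least $hI$, the Talagrand and log-Sobolev inequalities (Bakry et al., 2014) give
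$$\frac h2\mathcal W_2^2(q,\pi)\le\mathrm{KL}(\pi\|q)\le\frac1{2h}\mathbb E_\pi|\nabla V-\nabla V_q|^2. \tag{1}$$

Under $\mathbb P$, the least squares error is $(X^\top X)^{-1}X^\top\varepsilon$. Given the error vector, $X^\top\varepsilon\sim\mathcal N(0,|\varepsilon|^2I)$. For $N/d$ large, the standard Wishart bound $\mathbb E\|(X^\top X)^{-1}\|^{12}\le CN^{-12}$ and conditional Cauchy–Schwarz give
$$\mathbb E|\tilde\theta-\theta^*|^6\le C(d/N)^3. \tag{2}$$

**Lemma A.1 (Repairing moments).** *For each $k$ there are points $a_0,\dots,a_k$ and a constant $c_k>0$ with the following property. Let $\nu_l$ be any law supported within $c_k$ of $a_l$. Then every vector within $c_k$ of $(\mathbb EZ,\dots,\mathbb EZ^k)$, coordinatewise, is the moment vector of a mixture of the $\nu_l$.*

*In particular, suppose the first $k$ moments of $\mu$ are within $\eta\le c_k$ of the Gaussian ones. Then $(1-\eta/c_k)\mu+(\eta/c_k)\mu'$ matches them exactly for some such mixture $\mu'$.*

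*Proof.* Gauss–Hermite quadrature on $k+1$ nodes has positive weights and matches these moments. Its Vandermonde matrix is invertible. The weights solving the moment equations therefore stay positive under small changes to the matrix and the right-hand side. The second claim follows by solving for the moments of $\mu'$. ∎

Put $R=|m_\pi-\theta^*|+\|\Sigma_\pi\|^{1/2}$. For every unit vector $v$, we have $R^2\ge\mathbb E_\pi\langle v,\theta-\theta^*\rangle^2$.

**Lemma A.2 (Validation gives a test).** *Let $N/d\to\infty$ and $\sqrt{d/N}=o(b_d)$. Suppose a validated method has $B=o_P(b_d)$ under $\mathbb P$, and that $b_d/R=O_P(1)$ under $\mathbb Q$. Then one run of the method distinguishes $\mathbb P$ from $\mathbb Q$.*

*Proof.* Compute $T=|m_{\hat\pi}-\theta^*|+\|\Sigma_{\hat\pi}\|^{1/2}+2B$. Whenever the reported bound is correct, $R\le T\le R+4B$.

Under $\mathbb P$, the posterior mean minimizes squared error, so (2) gives $\mathbb E\operatorname{tr}\Sigma_\pi=\mathbb E|m_\pi-\theta^*|^2\le Cd/N$. Thus $R=o_P(b_d)$.

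Choose $\zeta>0$ with $\mathbb Q(R\le\zeta b_d)\le0.1$ for large $d$. The event $T\le\zeta b_d$ has probability at least $0.9-o(1)$ under $\mathbb P$ and at most $0.2$ under $\mathbb Q$. ∎

Finally, define
$$\Lambda(u)=\prod_i\frac{f(\varepsilon_i-\langle x_i,u\rangle)}{f(\varepsilon_i)},\qquad \mathcal Z(S)=\int_S\Lambda(u)\pi_0(\theta^*+u)\,du,$$
so that $\pi(\theta^*+S)=\mathcal Z(S)/\mathcal Z(\mathbb R^d)$. We have $\nabla^2V\preceq(\tau^{-2}+K\sum_i|x_i|^2)I$. Integrating the resulting quadratic upper bound on $V$ shows that, for every $u_1$,
$$\log\mathcal Z(\mathbb R^d)\ge\log\Lambda(u_1)-\frac{|\theta^*+u_1|^2}{2\tau^2}-\frac d2\log\Big(1+\tau^2K\sum_i|x_i|^2\Big). \tag{3}$$
The last two terms are $o_P(N)$ if $|\theta^*+u_1|=O_P(\sqrt d)$, $\mathbb E|x_i|^2=O(d)$ and $N/(d\log d)\to\infty$.

### A.2 Proof of Theorem 3.1

Consider one half of the data. Condition on $\theta^*$ and on the other half, and let $v$ be the least squares error from that other half. Put $a_i=\langle x_i,v\rangle$.

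This half contributes $\sum_i\rho''(\varepsilon_i-a_i)x_ix_i^\top$ to the precision of $q$. Each summand has mean within $CK|v|$ of $\mathcal I\cdot I$. By Bernstein's inequality and a net of the sphere, the average is within $CK\sqrt{d/N}$ of its mean with high probability. Hence the event $E$ that the precision is at least $(\mathcal IN/2)I$ has probability tending to one.

The same half contributes $-\sum_ix_ie_i$ to $\nabla V(\theta^*)-\nabla V_q(\theta^*)$, where
$$e_i=\rho'(\varepsilon_i)-\rho'(\varepsilon_i-a_i)-a_i\rho''(\varepsilon_i-a_i).$$
Taylor's theorem gives $|e_i|\le Ka_i^2/2$ and $|e_i-a_i^2\rho'''(\varepsilon_i)/2|\le K|a_i|^3$. The vector $\mathbb E[x_ie_i]$ is parallel to $v$, and $\mathbb EZ^3=0$. Thus $|\mathbb E[x_ie_i]|\le CK|v|^3$ and $\mathbb E|x_ie_i|^2\le CK^2d|v|^4$. Conditional independence and (2) give
$$\mathbb E|\nabla V(\theta^*)-\nabla V_q(\theta^*)|^2\le CK^2\,\mathbb E\big(N^2|v|^6+Nd|v|^4\big)\le CK^2d^3/N .$$
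Given the data, $\theta^*$ has law $\pi$. So the left side equals $\mathbb E\,\mathbb E_\pi|\nabla V-\nabla V_q|^2$. Markov's inequality and (1), applied on $E$, prove the first two claims.

For the last claim, let $h=\log(\pi/q)$ and $G=|\nabla h|/\sqrt N$. Work on events of probability tending to one on which $E$ holds, $\|X\|^2\le4N$, and $\mathbb E_\pi G^2\to0$.

By (1) and Pinsker's inequality, the total variation distance between $q$ and $\pi$ tends to zero. Hence $G\to0$ and $h\to0$ in $q$-probability. Under $q$, the variable $G$ is a $C$-Lipschitz function of a standard Gaussian vector, because $\|\nabla^2h\|\le CN$. Gaussian concentration therefore gives $\mathbb E_qG^2\to0$. The Poincaré inequality gives $\operatorname{Var}_qh\to0$. It follows that $\mathrm{KL}(q\|\pi)=-\mathbb E_qh\to0$. ∎

### A.3 Proof of Proposition 3.3

(A) The functions $\Gamma_j$ increase with $j$. Taylor's theorem gives $\Gamma_2(s)\ge\mathcal Is^2/2-Ks^4/8$, which is positive for small $s$. For $A\in\mathcal A_2$, the Paley–Zygmund inequality gives $\Pr(|A|\ge1/2)\ge3/16$. Since $\rho\to\infty$, Fatou's lemma shows that $\Gamma_2(s)\to\infty$ as $s\to\infty$.

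It remains to treat a compact interval of positive $s$. Any sequence $A_j\in\mathcal A_j$ converges weakly to $Z$, by the method of moments. Since $\rho\ge0$ is continuous,
$$\lim_j\Gamma_j(s)\ge\mathbb E\rho(\varepsilon-sZ)-\mathbb E\rho(\varepsilon)=\mathbb E\,\mathrm{KL}\big(f\,\|\,f(\cdot-sZ)\big)>0 .$$
The increasing open sets $\{\Gamma_j>0\}$ cover the interval, so one of them contains it.

(B) Let $A=\pm M$ with probability $1/(2M^2)$ each, and $A=0$ otherwise. Letting $M\to\infty$ shows that $g_1(r,s)\le\rho(r)$ for all $r,s$. Nonconvexity gives $r_0$ and $s$ with $\rho(r_0-s)+\rho(r_0+s)<2\rho(r_0)$. Taking $A=\pm1$ shows that $g_1(r,s)<\rho(r)$ near $r_0$. Since $f>0$, we get $\Gamma_1(s)<0$. ∎

### A.4 Proof of Theorem 3.4

**Construction.** Partition a large interval into finitely many short cells. On each cell $J$, choose $A_J\in\mathcal A_j$ that nearly attains $g_j(\cdot,s)$ at the midpoint. On the two remaining half-lines take $A_J=Z$. Given $\varepsilon\in J$, draw $A$ from the law of $A_J$. For a sufficiently large interval and sufficiently fine cells,
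$$\mathbb E\rho(\varepsilon-sA)<\mathbb E\rho(\varepsilon). \tag{4}$$

We modify the law on each bounded cell in three steps.

1. If its $(2j+1)$st moment is $\Delta$, mix in an atom of mass $|\Delta|M^{-2j-1}$ at $-M\operatorname{sgn}\Delta$. The first $2j+1$ moments are now within $O(1/M)$ of Gaussian. The expected loss changes by $O(1/M)$, since $\rho$ grows at most quadratically and $j\ge1$.
2. Convolve with a uniform law narrow enough to preserve these estimates.
3. Apply Lemma A.1 with $k=2j+1$ and uniform laws $\nu_l$.

For a large fixed $M$, inequality (4) still holds. Now $A$ given $\varepsilon$ matches $2j+1$ Gaussian moments. It also has a bounded density $\ell(\varepsilon,\cdot)$ with respect to $\mathcal N(0,1)$.

To define $\mathbb Q$, draw independently $\theta^*\sim\pi_0$, a uniform unit vector $w$, i.i.d. copies $(\varepsilon_i,A_i)$, and standard Gaussian vectors $Z_i$. Set
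$$x_i=A_iw+(I-ww^\top)Z_i,\qquad y_i=\langle x_i,\theta^*\rangle+\varepsilon_i .$$

**Part (A).** By (4) and the law of large numbers, there is a $c>0$ such that $\log\Lambda(sw)\ge3cN$ with high probability. Then (3) gives $\mathcal Z(\mathbb R^d)\ge e^{2cN}$ with high probability.

Write $u=\alpha w+u_\perp$ with $u_\perp\perp w$. Given $w$, the factors of $\Lambda(u)$ are independent, and each has expectation
$$\sum_J\mathbb E\int_Jf(r-\alpha A_J-|u_\perp|Z)\,dr\le1+|\alpha|\,\|f\|_\infty\sum_J\mathbb E|A_J|\le1+C|\alpha| .$$
Here $Z$ is independent of the $A_J$. We used that shifting an interval by $t$ changes its $f$-mass by at most $|t|\|f\|_\infty$.

Let $S=\{|\alpha|\le a\}$ with $Ca\le c/2$. Then $\mathbb E\mathcal Z(S)\le e^{cN/2}$. By Markov's inequality, $\pi(\theta^*+S)\le e^{-cN}$ with high probability. Hence $R\ge a/2$ with high probability, and Lemma A.2 applies with $b_d=1$.

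**Part (B).** Use the variables $(\theta^*,(x_i,\varepsilon_i)_i)$, and put $\xi_w(x,\varepsilon)=\ell(\varepsilon,\langle w,x\rangle)-1$. Then
$$\frac{d\mathbb Q}{d\mathbb P}=\sum_{U\subseteq[N]}L_U,\qquad L_U=\mathbb E_w\prod_{i\in U}\xi_w(x_i,\varepsilon_i).$$
The $L_U$ are orthogonal under $\mathbb P$. Those with $|U|>D$ are orthogonal to every statistic of degree $D$. By Cauchy–Schwarz, it suffices to show that $\sum_{1\le|U|\le D}\|L_U\|^2\to0$.

Moment matching gives the Hermite expansion $\ell(\varepsilon,\cdot)-1=\sum_{k\ge2j+2}\beta_k(\varepsilon)h_k$. Therefore
$$|\mathbb E_{\mathbb P}\xi_w\xi_{w'}|=\Big|\sum_{k\ge2j+2}\mathbb E\beta_k^2\,\langle w,w'\rangle^k\Big|\le C\langle w,w'\rangle^{2j+2}.$$
Independent uniform unit vectors satisfy $\mathbb E\langle w,w'\rangle^{2p}\le(2p-1)!!/d^p\le(p/d)^p$. Hence
$$\sum_{1\le|U|\le D}\|L_U\|^2\le\sum_{m=1}^D\Big(\frac{eCN}m\Big)^m\Big(\frac{(j+1)m}d\Big)^{(j+1)m}\le\sum_{m\ge1}\Big(\frac{C'ND^j}{d^{j+1}}\Big)^m\to0 .\qquad∎$$

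### A.5 Proof of Theorem 4.1

The vector $\Psi$ has $\binom{d+\kappa}\kappa$ entries, which gives the running time. In Steps 1–3, the dataset is arbitrary and passes all the checks. Write $H=\mathbb E\rho(\varepsilon)$.

**Step 1: moments.** Fix a unit vector $w$ and put $A_i=\langle w,x_i\rangle$. Each power of $\langle w,x\rangle$ up to $2\kappa$ is a product of two polynomials of degree at most $\kappa$. The matrix checks therefore imply
$$\Big|\frac1N\sum_{r_i\in J_l}A_i^k-p_l\,\mathbb EZ^k\Big|\le C_\kappa\eta_0,\qquad 0\le k\le2\kappa. \tag{5}$$
For $l=0$ and small $\eta_0$, the empirical second moment lies in $[3/4,2]$ and the fourth is at most $4$. This holds for every $w$. By Cauchy–Schwarz, for all $\theta,\theta'$,
$$\nabla^2V(\theta)\preceq CN\,I,\qquad\|\nabla^2V(\theta)-\nabla^2V(\theta')\|\le3KN|\theta-\theta'| . \tag{6}$$

**Step 2: no competing mode.** Let $s_0=\mathcal I/(12K)$. We bound $\bar L(s)=N^{-1}\sum_i\rho(r_i-sA_i)$ from below for $s\ge s_0$.

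By Paley–Zygmund, at least $N/16$ indices have $|A_i|\ge1/2$. Since $\bar L(0)\le H+1$ and $\rho\to\infty$, there is a constant $M_0$ such that at most $N/32$ indices have $|r_i|>M_0$. Thus
$$\bar L(s)\ge\tfrac1{32}\inf\{\rho(t):|t|\ge s/2-M_0\}.$$
This exceeds $H+1$ for all $s\ge s_1$, where $s_1>s_0$ is a constant.

For the remaining range, let $\gamma_0=\min\{1,\min_{[s_0,s_1]}\Gamma_\kappa\}>0$. Choose $M$ so that $\mathbb E[g_\kappa(\varepsilon,s);|\varepsilon|>M]\le\gamma_0/8$ for $s\le s_1$. Partition $[-M,M]$ into intervals $J_1,\dots,J_b$ with midpoints $t_l$. Take them short enough that, for all $s\in[s_0,s_1]$:

- $\sum_{l\ge1}p_l\,g_\kappa(t_l,s)\ge H+3\gamma_0/4$;
- replacing each $r_i\in J_l$ by $t_l$ changes $\bar L(s)$ by at most $\gamma_0/8$.

The second requirement can be met uniformly over datasets, because $|\rho'(r)|\le C(1+|r|)$ and $N^{-1}\sum_iA_i^2\le2$.

By (5), bin $l$ contains at least $(p_l-C_\kappa\eta_0)N$ points. The empirical law of its $A_i$ has moments within $C\eta_0$ of Gaussian. Lemma A.1 with point masses, together with $\rho\ge0$, shows that the average of $\rho(t_l-sA_i)$ over the bin is at least $g_\kappa(t_l,s)-C\eta_0$.

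Sum over bins, discard the other nonnegative terms, and take $\eta_0\le\gamma_0/4$ sufficiently small. This gives $\bar L(s)\ge H+\gamma_0/2$. Since $\bar L(0)\le H+\eta_0$ and $w$ was arbitrary,
$$V(\theta)-V(\tilde\theta)\ge\frac{\gamma_0N}4+\frac{|\theta|^2-|\tilde\theta|^2}{2\tau^2}\qquad\text{whenever }|\theta-\tilde\theta|\ge s_0. \tag{7}$$

**Step 3: the error bound.** Write $u=\theta-\tilde\theta$. By (6), $\int e^{V(\tilde\theta)-V}\ge(c/N)^{d/2}$. On $|u|\le s_0$, the Hessian is at least $(\mathcal IN/4)I$. The gradient check then gives
$$V(\theta)-V(\tilde\theta)\ge\mathcal IN|u|^2/16-Cd .$$
It follows that $\mathbb E_\pi[e^{\mathcal IN|u|^2/32};|u|\le s_0]\le e^{Cd}$, and so $\mathbb E_\pi[|u|^4;|u|\le s_0]\le C(d/N)^2$.

By (7) and the checks $|\tilde\theta|^2\le C_0d$ and $N\ge d^2$,
$$\mathbb E_\pi[|u|^4;|u|>s_0]\le e^{-\gamma_0N/4+Cd\log(2N)}\le C/N^2 .$$
Finally, (6) gives $|\nabla V-\nabla V_{\tilde q}|\le\frac32KN|u|^2$ everywhere. By (1),
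$$\mathcal W_2^2(\tilde q,\pi)\le C\,\mathbb E_\pi|u|^4\le C_1^2(d/N)^2,$$
which defines $C_1$.

**Step 4: typical data pass.** Under $\mathbb P$, the vectors $X^\top\varepsilon$ and $X^\top\rho'(\varepsilon)$ are isotropic Gaussians given the errors. With high probability their squared norms are at most $CNd$, and $X^\top X/N$ is close to $I$. Thus $|\tilde\theta-\theta^*|^2\le Cd/N$, and the checks on $|\tilde\theta|$ and $|\nabla V(\tilde\theta)|$ hold for a large constant $C_0$. Also
$$\max_i|r_i-\varepsilon_i|^2\le C(d+\log N)\,d/N\to0 .$$
The Hessian check follows from Bernstein's inequality at $\theta^*$, as in A.2, and the bound on $\rho'''$. The loss check follows from the law of large numbers.

For the matrix checks we use Rudelson's inequality (Vershynin, 2012, Theorem 5.48). Let $Y_i\in\mathbb R^n$ be i.i.d. with $\|\mathbb EYY^\top\|\le1$. Then
$$\mathbb E\Big\|\frac1N\sum_iY_iY_i^\top-\mathbb EYY^\top\Big\|\le\max(\delta,\delta^2),\qquad\delta^2=\frac{C\log n}N\,\mathbb E\max_i|Y_i|^2 .$$
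Take $Y_i=\mathbf 1\{\varepsilon_i\in J\}\Psi(x_i)$ for a fixed interval $J$. The bound $h_k(t)^2\le C_k(1+t^2)^k$ gives $|\Psi(x)|^2\le C(d+|x|^2)^\kappa$. Hence $\delta^2\le C(d+\log N)^\kappa\log d/N\to0$.

Choose fixed intervals $J_l^-\subset J_l\subset J_l^+$, slightly smaller and slightly larger than $J_l$, whose $f$-masses differ by at most $\eta_0/2$. With high probability, for all $i$,
$$\mathbf 1\{\varepsilon_i\in J_l^-\}\le\mathbf 1\{r_i\in J_l\}\le\mathbf 1\{\varepsilon_i\in J_l^+\}.$$
The summands are positive semidefinite, so the matrix checks follow. ∎

### A.6 Proof of Proposition 5.1

The function $\psi(x)=\log(1+x)/x=\int_0^1(1+ux)^{-1}du$ is convex and decreasing. Fix $A\in\mathcal A_2$, and put $Y=(r-sA)^2/\nu$, $e=r^2/\nu$ and $t=s^2/\nu$. Then
$$\mathbb EY=e+t,\qquad\mathbb EY^2=e^2+6et+3t^2\le(e+t)(e+5t).$$
Jensen's inequality under the size-biased law of $Y$ gives $\mathbb E\log(1+Y)\ge(e+t)\psi(e+5t)$. Therefore
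$$\mathbb E\log(1+Y)-\log(1+e)\ge\log\Big(1+\frac{5t}{1+e}\Big)-4t\,\psi(e+5t)\ge\Big(\frac1{1+e}-\frac45\Big)\log(1+5t).$$
The last step uses concavity of the logarithm and $\psi(e+5t)\le\psi(5t)$. Average over $r=\varepsilon$ using $\mathbb E(1+\varepsilon^2/\nu)^{-1}=\nu/(\nu+1)$, and multiply by $(\nu+1)/2$. ∎

### A.7 Proof of Theorem 5.3

Let $F$ and $\Phi$ be the distribution functions of $f$ and $\mathcal N(0,1)$, and put $G=\Phi^{-1}\circ F$. We need four facts.

1. The hypothesis on $\rho'$ gives $|\rho(r+t)-\rho(r)|\le C\log(1+|t|)$.
2. The derivative $G'$ is bounded. Indeed, boundedness of $\rho'$ gives $f\le C\min(F,1-F)$, while $\Phi'(\Phi^{-1}(p))\ge c\min(p,1-p)$.
3. Chebyshev's inequality gives $\Phi(-|G(r)|)\le C/r^2$. With fact 1, this yields $\rho(r)\le C(1+G(r)^2)$.
4. Integration by parts gives $\mathbb E[\rho'(\varepsilon)G(\varepsilon)]=\mathbb EG'(\varepsilon)>0$. So some $\alpha_0>0$ satisfies $\mathbb E\rho(\varepsilon-\alpha_0G(\varepsilon))<\mathbb E\rho(\varepsilon)$.

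**The reduction.** Write $z_i=(x_i,t_i)\in\mathbb R^d\times\mathbb R$. Draw $\theta^*\sim\pi_0$, and set $\varepsilon_i=G^{-1}(t_i)$ and $y_i=\langle x_i,\theta^*\rangle+\varepsilon_i$. Under the null this produces exactly $\mathbb P$. Let $\mathbb Q$ be the law produced under the alternative.

Write $w=(w_x,w_0)$ and $u_0=-w_x/w_0$. Both $|w_0|\sqrt d$ and $|u_0|/\sqrt d$ are bounded away from zero and infinity in probability. We may therefore condition on $w$ and assume they lie in a fixed compact subset of $(0,\infty)$. Then
$$\langle x_i,u_0\rangle=t_i-A_i/w_0,\qquad t_i=w_0A_i+(1-w_0^2)^{1/2}Z_i',$$
where $Z_i'$ is standard normal and independent of $A_i$. The component of $x_i$ orthogonal to $u_0$ is independent of $(A_i,t_i)$. Call $i$ an *outlier* if $|A_i|>1/d$, and let $\delta=o(1/\log d)$ be the probability of this event.

**A distant point with high likelihood.** By fact 1,
$$-\log\Lambda(\alpha_0u_0)\le\sum_i\big[\rho(\varepsilon_i-\alpha_0t_i)-\rho(\varepsilon_i)\big]+C\sum_i\log(1+|A_i/w_0|).$$
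The bracket is a continuous function of $t_i$ bounded by $C|t_i|$, and $t_i-Z_i'\to0$ in $L^2$. By fact 4 and Chebyshev's inequality, the first sum is at most $-4cN$ with high probability, for some $c>0$. Jensen's inequality gives
$$\mathbb E\log(1+|A/w_0|)\le\frac1{d|w_0|}+\delta\log\Big(1+\frac1{\delta|w_0|}\Big)\to0,$$
so the second sum is $o_P(N)$. By (3), $\mathcal Z(\mathbb R^d)\ge e^{3cN}$ with high probability.

**Little mass near $\theta^*$.** Let $S=\{\alpha u_0+u_\perp:|\alpha|\le a,\ u_\perp\perp u_0\}$. Since $\rho\ge0$, the outliers contribute at most $\exp\sum_{\text{outliers}}\rho(\varepsilon_i)$ to $\Lambda(u)$, for every $u$. By fact 3 the exponent has mean at most $CN(\delta+w_0^2)=o(N)$.

Now condition on all the $A_i$ and on the components of the $x_i$ orthogonal to $u_0$. For a non-outlier, the density of $t_i$ is at most $(1-w_0^2)^{-1/2}e^{A_i^2/2}=1+o(1)$ times the standard normal density. For $u\in S$, its factor in $\Lambda(u)$ therefore has expectation at most
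$$(1+o(1))\sup_{b\in\mathbb R}\int f(r-\alpha G(r)+b)\,dr\le\frac{1+o(1)}{1-a\|G'\|_\infty}.$$
For a small constant $a$ this is at most $e^{c}$. Independence and Markov's inequality give $\mathcal Z(S)\le e^{2cN}$ with high probability.

Hence $\pi(\theta^*+S)\to0$, and $R\ge a|u_0|/2$ with high probability. Apply Lemma A.2 with $b_d=\sqrt d$. ∎

### A.8 Proof of Proposition 5.4

Define
$$D_j(\varphi,t)=t^{-2}\Big(\sup_{A\in\mathcal A_j}\mathbb E\cos(\varphi-tA)-\cos\varphi\Big).$$
Taylor's theorem gives $|D_j|\le1/2$. Since $\mathbb EA=0$ and $\mathbb EA^2=1$,
$$\Gamma_j(s)/s^2=\tfrac12-\lambda\,\mathbb ED_j(\omega\varepsilon,\omega s).$$
For fixed $\lambda$, the law of $\omega\varepsilon$ modulo $2\pi$ tends to uniform in total variation as $\omega\to\infty$. Let $\Delta_j(t)$ be the average of $D_j(\varphi,t)$ over $\varphi\in[0,2\pi)$. Then, uniformly in $s$,
$$\Gamma_j(s)/s^2=\tfrac12-\lambda\Delta_j(\omega s)+o(1).$$

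Let $\mu_j=\sup_t\Delta_j(t)$, which is nonincreasing in $j$. For large $t$, Lemma A.1 gives a member of $\mathcal A_j$ supported on the fine lattice $\{a:\cos(\varphi-ta)=1\}$. So $\Delta_j(t)=t^{-2}$ for large $t$, and $\mu_j>0$.

For $j\ge2$, Taylor's theorem gives $\Delta_j(t)\le\min(t^2/8,t^{-2})$. By the method of moments, the continuous functions $\Delta_j$ decrease pointwise to zero. Dini's theorem then gives $\mu_j\to0$.

Hence $\mu_j<\mu_{j-1}$ for infinitely many $j\ge3$. For each such $j$, choose $\lambda$ with $\mu_j<1/(2\lambda)<\mu_{j-1}$. For large $\omega$, $\Gamma_j$ is then positive everywhere and $\Gamma_{j-1}$ is negative somewhere. ∎

### A.9 Proof of Theorem 5.5

Here $\rho(r)=r^2/2+1-\cos\omega r$. We have $K=O(d^2)$, and $\mathbb E\varepsilon^6$ is bounded. Theorem 3.1 gives the first claim.

For the second we use the continuous learning with errors theorem of Bruna et al. (2021), rescaled to standard Gaussian covariates. Under our assumption, no polynomial-time test with polynomially many samples distinguishes the following two laws of $(x,\varphi)$, where $x\sim\mathcal N(0,I_d)$:

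- $\varphi$ is uniform modulo $2\pi$ and independent of $x$;
- $\varphi=6\sqrt d\,\langle w,x\rangle+e$ modulo $2\pi$, where $e\sim\mathcal N(0,d^{-2})$ and $w$ is a uniform unit vector shared by all samples.

**The reduction.** Let $p$ be the density of $\omega\varepsilon$ modulo $2\pi$ when $\varepsilon\sim f$. It converges uniformly to the density proportional to $e^{\cos\varphi}$, so $p\le1$ for large $d$.

Take $10N$ samples and keep each with probability $p(\varphi)$. In both cases the acceptance rate tends to $1/(2\pi)$, so at least $N$ remain with high probability. For each of the first $N$, draw $\varepsilon_i$ from $f$ conditioned on $\omega\varepsilon_i\equiv\varphi_i$. This is a one-dimensional discrete Gaussian and can be sampled efficiently. Draw $\theta^*\sim\pi_0$ and put $y_i=\langle x_i,\theta^*\rangle+\varepsilon_i$. In the first case this produces $\mathbb P$.

**The second case.** The density of $\varphi$ tends uniformly to $1/(2\pi)$, so $\varepsilon_i$ has density $(1+o(1))f$. Let $s=6/C_2$. Then $\omega(\varepsilon_i-s\langle w,x_i\rangle)\equiv e_i$, and
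$$\log\Lambda(sw)=\sum_i\Big[(1-\cos\omega\varepsilon_i)-(1-\cos e_i)+s\varepsilon_i\langle w,x_i\rangle-\tfrac{s^2}2\langle w,x_i\rangle^2\Big].$$
The average of the first term converges to an absolute constant $c_0>0$. The retained samples are a subset of the original $10N$, so $\|X\|^2\le CN$ and $\sum_ie_i^2=o(N)$ with high probability. Also $\sum_i\varepsilon_i^2\le CN$ with high probability. These constants do not depend on $C_2$. For $C_2$ large, Cauchy–Schwarz therefore gives $\log\Lambda(sw)\ge c_0N/2$.

On the same event, $\log\Lambda$ is $C\omega N$-Lipschitz on the unit ball. For a small constant $c$ and all $|u|\le c/\omega$, it follows that
$$\Lambda(u+sw)\ge e^{c_0N/4}\Lambda(u).$$
The prior densities at $\theta^*+u+sw$ and $\theta^*+u$ differ by a factor $e^{O_P(\sqrt d)}$. Hence $\pi\{|\theta-\theta^*|\le c/\omega\}\to0$ in probability. With high probability,
$$R^2\ge\frac1d\,\mathbb E_\pi|\theta-\theta^*|^2\ge\frac{c^2}{2d\omega^2}=\frac{c^2}{2C_2^2d^2}.$$
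By Lemma A.2 with $b_d=1/d$, a polynomial-time validated method with $B=o_P(1/d)$ would distinguish the two laws. ∎
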